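\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Ball}{\textsc{Ball}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{KS-LC\textsuperscript{3}}

\title{A Short Regret Analysis for\\ Koopman Spectrum Nonlinear Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

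\begin{document}
\maketitle

\begin{abstract}
The Koopman Spectrum Nonlinear Regulator of Ohnishi et al.\ charges a controller both for the states it visits and for the Koopman operator it induces. Their main theorem is a sublinear regret bound for an optimistic learning algorithm. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The central step compares two Gaussian path laws by reflecting one drift through the other and applying the AM--GM inequality. It replaces the stopping-time simulation lemma on which the original analysis rests. The resulting bound has explicit constants and is slightly stronger than the original.
\end{abstract}

\section{Introduction}
Model-based reinforcement learning often explores by acting on the most favorable model that fits the data. A regret analysis must then convert errors of this model into errors of the predicted cost. In continuous control the conversion is delicate, because states and costs are unbounded and moments of the cost are controlled only under the true dynamics.

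\citet{ohnishi} study a problem with a second source of error. Their Koopman Spectrum Nonlinear Regulator (KSNR) adds to the cumulative cost a \emph{spectrum cost}, a function of the Koopman operator that the learner never observes. Their Theorem~4.10 shows that the algorithm \alg{} has expected regret of order $T^{1-\alpha/2}$, up to logarithms and information gains, when the spectrum cost has H\"older exponent $\alpha$. The proof combines several operator inequalities with an adaptation of the regret analysis of \citet{kakade}.

\paragraph{Our contributions.}
We prove this theorem from three elementary lemmas, each proved here in a few lines. No result of either paper is used. The argument also removes one of the three information gains from the bound, and replaces the explicit dependence on the horizon by the number of trajectories per episode.

\begin{center}
\fbox{\parbox{0.94\textwidth}{\textbf{Key takeaways.}
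Let $p$ be the density of a trajectory under the true model, $q$ its density under another model, and $\tilde q$ its density when the model error is negated. Then $q\tilde q=p^2e^{-D}$, where $D$ is the squared prediction error along the path divided by the noise variance. By AM--GM, the squared Hellinger distance between $p$ and $q$ is at most $\E_p\min\{3,D\}$. Both parts of the regret are then controlled by truncated quadratic forms in the model error, and one determinant inequality sums them.}}
\end{center}

\paragraph{Notation.}
We write $[n]=\{0,\dots,n-1\}$ and use $\dagger$ for adjoints. For a linear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. Spaces of linear maps on $\R^d$ carry the Hilbert--Schmidt inner product, and on them $\|M\|^2\le\|M\|_\HS^2\le d\|M\|^2$. For a positive semidefinite operator $Q$, we put $\|u\|_Q^2=\langle u,Qu\rangle$. Determinants are taken only of finite-rank perturbations of the identity, so they obey the usual finite-dimensional rules.

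\section{Related work}
The closest works are \citet{ohnishi}, to whom the model, the algorithm and the theorem are due, and \citet{kakade}. We keep their outline of confidence, optimism and a log-determinant potential, which comes from linear bandits \citep{dani,abbasi}. The insight that a one-sided comparison of nonnegative costs needs a second moment only under the true model is from \citet{kakade}. Lemma~\ref{lem:potential} is a form of the usual elliptical potential step. Lemma~\ref{lem:conf} is the method of mixtures \citep{delapena,abbasi}, carried to infinite dimension by projection and Fatou's lemma as in \citet{whitehouse}.

Comparing models through the Hellinger distance is an established technique in reinforcement learning \citep{foster21}, and \citet{wang} use it to obtain nearly horizon-free bounds for bounded returns. \citet[Lemma~D.2]{foster24}, building on \citet{jayram}, prove a general subadditivity inequality for this distance. Bounds in terms of predictable quantities are older; see \citet{valkeila} and \citet{dzhaparidze}. Lemma~\ref{lem:reflect} is a Gaussian bound of this kind with a direct proof. The proof is a variant of a classical device, which estimates a moment of a likelihood ratio by H\"older's inequality and an auxiliary likelihood ratio \citep[see, e.g.,][]{kutoyants}.

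Section~\ref{sec:model} recalls the problem, and Section~\ref{sec:learn} states the assumptions and the theorem. The complete proof is in Appendix~\ref{app:regret}.

\section{Koopman Spectrum Nonlinear Regulator}
\label{sec:model}
Each parameter $\Theta$ in a set $\Pi$ determines a random dynamical system on a state space $\mathcal X$. A state $x$ has a known feature vector $\phi_x\in\R^d$. The Koopman operator is represented on these features by a matrix $\sK(\Theta)\in\R^{d\times d}$. A spectrum cost is a function $\Lambda:\R^{d\times d}\to[0,\infty)$.

In episode $t\in[T]$, an adversary announces a cost $c^t:\mathcal X\to[0,\infty)$, together with initial states $x^t_{0,n}$ and horizons $H^t_n\ge1$ for $n\in[N^t]$. These may depend on the past. The learner picks $\Theta^t$ and observes the trajectories $(x^t_{h,n})_{0\le h\le H_n^t}$. Let $J^t(\Theta)$ be the expectation of $\sum_{n\in[N^t]}\sum_{h\in[H^t_n]}c^t(x^t_{h,n})$ when the announced episode is run with $\Theta$. Let $\Theta^{\star t}$ minimize $\Lambda[\sK(\Theta)]+J^t(\Theta)$. The regret is
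\[
\Reg_T=\sum_{t\in[T]}\Big(\Lambda[\sK(\Theta^t)]+\sum_{n\in[N^t]}\sum_{h\in[H^t_n]}c^t(x^t_{h,n})-\Lambda[\sK(\Theta^{\star t})]-J^t(\Theta^{\star t})\Big).
\]

\section{The online algorithm and its regret}
\label{sec:learn}
The six assumptions below are those of \citet{ohnishi}, in the same order and written in feature coordinates. As usual, Hilbert spaces are separable, and minimizers are taken to exist and to be chosen measurably.

\subsection{Model and algorithm}
\begin{asm}\label{a:noise}
Under $\Theta$, a transition from $x$ to $x'$ satisfies $\phi_{x'}=\sK(\Theta)\phi_x+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of everything preceding that transition.
\end{asm}

\begin{asm}\label{a:rkhs}
There are a Hilbert space $\mathcal H'$ and known linear maps $\Psi(\Theta):\R^d\to\mathcal H'$ such that each $v\in\R^d$ has a $\psi\in\mathcal H'$ with $\sK(\Theta)v=\Psi(\Theta)^\dagger\psi$ for all $\Theta$.
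\end{asm}

Choosing $\psi$ for each basis vector and extending linearly gives a map $M^\star:\R^d\to\mathcal H'$ with $\sK(\Theta)=\Psi(\Theta)^\dagger M^\star$ for all $\Theta$. We fix any $M^\star$ with this property.

\begin{asm}\label{a:cost}
Each cost has the form $c^t(x)=w^t(\phi_x)$ with a known $w^t:\R^d\to[0,\infty)$.
\end{asm}

For any matrix $K$, we can therefore define $J_t(K)\in[0,\infty]$ as the expected cumulative cost of episode $t$ when the features follow $z_{h+1}=Kz_h+\epsilon_h$. In particular, $J^t(\Theta)=J_t(\sK(\Theta))$.

The algorithm \alg{} starts from a set $\Ball^0$ containing $M^\star$. It maintains the confidence sets $\Ball^t\subset\Ball^0$ of Appendix~\ref{app:def}, and in episode $t$ it selects
\begin{equation}\label{eq:alg}
(\Theta^t,\hat M^t)\in\operatorname*{arg\,min}_{\Theta\in\Pi,\ M\in\Ball^t}\Big\{\Lambda[\Psi(\Theta)^\dagger M]+J_t(\Psi(\Theta)^\dagger M)\Big\}.
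\end{equation}

\subsection{Information theoretic regret bound}
\begin{asm}\label{a:holder}
There are $L\ge0$ and $\alpha\in(0,1]$ such that, for all $K\in\R^{d\times d}$ and $\Theta\in\Pi$,
\[
|\Lambda[K]-\Lambda[\sK(\Theta)]|\le L\max\big\{\|K-\sK(\Theta)\|^2,\ \|K-\sK(\Theta)\|^\alpha\big\}.
\]
Moreover, $\Lambda[\Psi(\Theta)^\dagger M]\le\Lmax$ for all $\Theta\in\Pi$ and $M\in\Ball^0$.
\end{asm}

\begin{asm}\label{a:excite}
There are constants $C>0$ and $H$ such that, in every episode,
$\sum_{n}\phi_{x^t_{0,n}}\phi_{x^t_{0,n}}^\dagger\succeq CI$ and $\sum_nH^t_n\le H$.
\end{asm}

\begin{remark}[On Assumption~\ref{a:excite}]
The first condition forces $N^t\ge d$, and the second forces $N^t\le H$. We fix a constant $N\le H$ that bounds every $N^t$. Thus $d\le N$.
\end{remark}

\begin{asm}\label{a:moment}
For every announced episode and every $\Theta\in\Pi$,
\[
\sum_{n\in[N^t]}\E\Big[\Big(\sum_{h\in[H_n^t]}c^t(x^t_{h,n})\Big)^2\,\Big|\,\Theta,x^t_{0,n}\Big]\le\Vmax.
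\]
\end{asm}

The information gains $\gamma_{T,\sA}$ and $\gamma_{T,\sB}$ are recalled in Appendix~\ref{app:def}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:noise}--\ref{a:moment} hold, and run \alg{} with regularizer $\lambda=\sigma^2/\|M^\star\|^2$. Then, for every $T\ge1$,
\[
\E[\Reg_T]\le 11\,\bar d_1\,T^{1-\alpha/2}+25\,\bar d_2\sqrt T,
\]
where $b=d+\log T+\gamma_{T,\sA}$ and
\[
\bar d_1^{\,2}=(1+\gamma_{T,\sB})\big[(L^2+\Lmax L)(1+C^{-1})\sigma^2b+\Lmax^2+L^2\big],
\qquad
\bar d_2^{\,2}=\gamma_{T,\sA}N\Vmax\,b .
\]
\end{theorem}

\begin{remark}[On the original statement]
Theorem~4.10 of \citet{ohnishi} asserts the bound $C_1(\tilde d_{T,1}+\tilde d_{T,2})T^{1-\alpha/2}$ for an absolute constant $C_1$, where
\[
\tilde d_{T,1}^{\,2}=\bar d_1^{\,2}+(1+\gamma_{T,\sB})L^2(1+C^{-1})^2\sigma^4(b^2+\gamma_{2,T,\sA}),
\qquad
\tilde d_{T,2}^{\,2}=\gamma_{T,\sA}H\Vmax(b+H),
\]
and $\gamma_{2,T,\sA}\ge0$ is a second-moment information gain. Since $\bar d_i\le\tilde d_{T,i}$ and $\alpha\le1$, Theorem~\ref{thm:main} gives that statement with $C_1=25$.
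\end{remark}

\subsection{Relation to the earlier analyses}
For the cumulative cost, \citet[Lemma~F.5]{ohnishi} invoke a modification of the main theorem of \citet{kakade}. That theorem rests on a self-bounding simulation lemma, proved with a stopping-time martingale and $\chi^2$ estimates. Lemma~\ref{lem:reflect} does the same job with two pointwise inequalities between densities. It needs no value functions or stopping times, and it loses no factor $\sqrt H$.

For the spectrum cost, the original proof compares two covariance operators through square roots and commutation relations (Lemmas~F.1 and~F.2). It then develops a H\"older version of the potential lemma (Lemma~F.3 and Corollary~F.4). Here the comparison is the single line \eqref{eq:compare}, and the potential inequality is the one already used for the cumulative cost.

Finally, the original proof charges failures of the confidence sets an additive term of order $\Lmax+\sqrt{\Vmax}$. Since $\tilde d_{T,2}$ vanishes with $\gamma_{T,\sA}$, small gains need a further argument. Step~3 of our proof supplies it from the same lemmas, and also covers the first episode.

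\section{Discussion and conclusion}
The regret bound for KSNR follows from one comparison of path laws, one determinant inequality and one Gaussian integral. The first of these never uses linearity of the drift, so it is available for any pair of models with the same additive Gaussian noise. The proof also shows that trajectory lengths affect the bound only through $\Vmax$ and the information gains.

\section{Limitations}
The reflection identity relies on the noise being Gaussian. We also retain the other restrictions of the original theorem: an exact finite-dimensional feature model, initial states that span the feature space, and an oracle for \eqref{eq:alg}.

\appendix
\section{Definitions of the confidence sets and information gains}
\label{app:def}
Write $\Psi_t=\Psi(\Theta^t)$. On the Hilbert space of linear maps $M:\R^d\to\mathcal H'$, define
\[
\sA^t_{h,n}M=\Psi_t^\dagger M\phi_{x^t_{h,n}},\qquad
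\sB^tM=\Psi_t^\dagger M,\qquad
Q_t=\sum_{n\in[N^t]}\sum_{h\in[H^t_n]}(\sA^t_{h,n})^\dagger\sA^t_{h,n},
\]
\[
\Sigma^t_\sA=\lambda I+\sum_{\tau<t}Q_\tau,\qquad
\Sigma^t_\sB=\lambda I+\sum_{\tau<t}(\sB^\tau)^\dagger\sB^\tau .
\]
The potentials $G_t=\log\det(\Sigma^t_\sA/\lambda)$ and $F_t=\log\det(\Sigma^t_\sB/\lambda)$ start at zero and are nondecreasing. The information gains are
\[
\gamma_{T,\sA}=2\sup\E[G_T],\qquad \gamma_{T,\sB}=2\sup\E[F_T].
\]
Here the system and the adversary are fixed. The suprema run over all algorithms, that is, all rules that choose a parameter from the history and the current announcement. We may assume that both gains are finite.

Let $\bar M^t$ minimize $\sum_{\tau<t}\sum_{n,h}\|\phi_{x^\tau_{h+1,n}}-\sA^\tau_{h,n}M\|^2+\lambda\|M\|_\HS^2$. For $t\ge1$, set
\begin{equation}\label{eq:ball}
\Ball^t=\Ball^0\cap\big\{M:\|(\Sigma^t_\sA)^{1/2}(M-\bar M^t)\|^2\le\beta^t\big\},
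\qquad \beta^t=20\sigma^2(d+\log t+G_t).
\end{equation}
The proof below applies unchanged if the norm in \eqref{eq:ball}, or the one in the choice of $\lambda$, is read as the Hilbert--Schmidt norm. About $\lambda$ we use only
\begin{equation}\label{eq:lambda}
\lambda\|M^\star\|_\HS^2\le d\sigma^2 .
\end{equation}

\section{Regret analysis}
\label{app:regret}
We begin with the comparison of path laws.

\begin{lemma}[Reflection lemma]\label{lem:reflect}
Fix $z_0\in\R^d$. Let $p$ and $q$ be the densities of $(z_1,\dots,z_m)$ under $z_{h+1}=Kz_h+\epsilon_h$ and $z_{h+1}=K'z_h+\epsilon_h$, respectively, with independent $\epsilon_h\sim\mathcal N(0,\sigma^2I)$. Put $D=\sigma^{-2}\sum_{h\in[m]}\|(K'-K)z_h\|^2$. Then, for every function $Y\ge0$ of the path with $\E_pY^2<\infty$,
\[
\|\sqrt p-\sqrt q\|_{L^2}^2\le\E_p\min\{3,D\}
\qquad\text{and}\qquad
\E_pY-\E_qY\le2\sqrt{\E_pY^2}\;\|\sqrt p-\sqrt q\|_{L^2}.
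\]
\end{lemma}
\begin{proof}
Let $\tilde q$ be the path density for the matrix $2K-K'$. Apply the identity $\|e-u\|^2+\|e+u\|^2=2\|e\|^2+2\|u\|^2$ with $e=z_{h+1}-Kz_h$ and $u=(K'-K)z_h$ in the Gaussian exponents. This gives $q\tilde q=p^2e^{-D}$. By AM--GM,
\[
\sqrt{pq}+\sqrt{pq}+\tilde q\ \ge\ 3(pq\tilde q)^{1/3}=3pe^{-D/3}.
\]
Integrating, we obtain
\[
\|\sqrt p-\sqrt q\|_{L^2}^2=2-2\int\sqrt{pq}\le3\,\E_p\big[1-e^{-D/3}\big]\le\E_p\min\{3,D\}.
\]
For the second claim, multiply $p-q\le2\sqrt p\,(\sqrt p-\sqrt q)$ by $Y$, integrate, and use Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Potential inequality]\label{lem:potential}
On a Hilbert space, let $\Sigma-\lambda I$ and $Q$ be positive semidefinite and of finite rank. Put $g=\log\det((\Sigma+Q)/\lambda)-\log\det(\Sigma/\lambda)$. Then, for every vector $u$ and every $a\ge0$,
\[
\min\{a,\|u\|_Q^2\}\le(a+\|u\|_\Sigma^2)\,g .
\]
\end{lemma}
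\begin{proof}
Since $e^g=\det(I+\Sigma^{-1/2}Q\Sigma^{-1/2})\ge1+\|\Sigma^{-1/2}Q\Sigma^{-1/2}\|$, we have $\|u\|_Q^2\le(e^g-1)\|u\|_\Sigma^2$. A minimum is at most any weighted average, so
\[
\min\{a,\|u\|_Q^2\}\le(1-e^{-g})a+e^{-g}\|u\|_Q^2\le(1-e^{-g})(a+\|u\|_\Sigma^2).
\]
Finally, $1-e^{-g}\le g$.
\end{proof}

For $t\ge1$, let $\mathcal E_t$ be the event $\|\bar M^t-M^\star\|^2_{\Sigma^t_\sA}\le\beta^t$. Let $\mathcal E_0=\emptyset$, and put $\pi_t=\Pr(\mathcal E_t^c)$.

\begin{lemma}[Confidence]\label{lem:conf}
We have $\sum_{t\ge0}\sqrt{\pi_t}\le2$.
\end{lemma}
\begin{proof}
Fix $t\ge1$. Write $\Sigma=\Sigma^t_\sA=\lambda I+Q$ and $S=\sum_{\tau<t}\sum_{n,h}(\sA^\tau_{h,n})^\dagger\epsilon^\tau_{h,n}$, where $\epsilon^\tau_{h,n}$ is the noise of the corresponding transition. For each fixed $U$,
\[
\E\exp\big\{\sigma^{-2}\big(\langle U,S\rangle-\tfrac12\|U\|_Q^2\big)\big\}=1,
\]
because each of the at most $tH$ transitions contributes a factor of conditional mean one. If $\mathcal H'$ is finite dimensional, averaging over $U\sim\mathcal N(0,\sigma^2\lambda^{-1}I)$ and completing the square gives
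\begin{equation}\label{eq:mix}
\E e^Z\le1,\qquad\text{where } Z=\frac{\|S\|^2_{\Sigma^{-1}}}{2\sigma^2}-\frac{G_t}2 .
\end{equation}
In general, average over the span of the first $k$ vectors of a fixed orthonormal basis, with projection $P_k$. This gives \eqref{eq:mix} with $P_kS$ and $P_kQP_k$ in place of $S$ and $Q$. As $Q$ has finite rank, $P_kQP_k\to Q$ in trace norm, and Fatou's lemma yields \eqref{eq:mix}.

The normal equations give $\bar M^t-M^\star=\Sigma^{-1}(S-\lambda M^\star)$. By \eqref{eq:lambda},
\[
\|\bar M^t-M^\star\|_\Sigma^2\le2\|S\|^2_{\Sigma^{-1}}+2d\sigma^2=\sigma^2(4Z+2G_t+2d).
\]
Thus $\mathcal E_t^c$ implies $Z>4+5\log t$, and Markov's inequality gives $\pi_t\le e^{-4}t^{-5}$. The sum is at most $1+e^{-2}\sum_{t\ge1}t^{-5/2}<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ denote expectation given everything up to and including the selection \eqref{eq:alg} in episode $t$. Let $\E_t^\Theta$ be the same expectation when that episode is run with $\Theta$ in place of $\Theta^t$. Put $K_t=\sK(\Theta^t)$, $K_t^\star=\sK(\Theta^{\star t})$ and $\hat K_t=\Psi_t^\dagger\hat M^t$. Then $\E[\Reg_T]=\E\sum_tR_t$, where
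\[
R_t=\Lambda[K_t]+J_t(K_t)-\Lambda[K_t^\star]-J_t(K_t^\star).
\]

Let $p_n^K$ be the density of the $n$th feature trajectory of episode $t$ under a matrix $K$, and define
\[
\rho_t(K,K')^2=\sum_{n\in[N^t]}\Big\|\sqrt{p_n^K}-\sqrt{p_n^{K'}}\Big\|_{L^2}^2 .
\]
The function $\rho_t$ is symmetric and satisfies the triangle inequality. Apply Lemma~\ref{lem:reflect} to each trajectory and sum over $n$. For all $\Theta$, $K'$ and $M$, this gives
\begin{align}
J_t(\sK(\Theta))-J_t(K')&\le2\sqrt{\Vmax}\;\rho_t(\sK(\Theta),K'),\label{eq:cost}\\
\rho_t(\sK(\Theta),\Psi(\Theta)^\dagger M)^2&\le\E_t^\Theta\min\big\{3N,\ \sigma^{-2}\|M-M^\star\|_{Q_t}^2\big\}.\label{eq:hell}
\end{align}
For \eqref{eq:cost} we used Cauchy--Schwarz and Assumption~\ref{a:moment}. For \eqref{eq:hell} we used that the quantities $D$ of the $N^t\le N$ trajectories add up to $\sigma^{-2}\|M-M^\star\|^2_{Q_t}$.

On $\mathcal E_t$ we have $M^\star\in\Ball^t$, so the pair $(\Theta^{\star t},M^\star)$ is feasible in \eqref{eq:alg}. Hence
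\begin{equation}\label{eq:opt}
R_t\le j_t+s_t,\qquad\text{where } j_t=J_t(K_t)-J_t(\hat K_t),\quad s_t=|\Lambda[K_t]-\Lambda[\hat K_t]| .
\end{equation}
Also, $\|\hat M^t-\bar M^t\|^2_{\Sigma_\sA^t}\le d\beta^t$ by \eqref{eq:ball}. On $\mathcal E_t$, the error $\Delta_t=\hat M^t-M^\star$ therefore satisfies
\begin{equation}\label{eq:radius}
\|\Delta_t\|^2_{\Sigma^t_\sA}\le4d\beta^t\le80\,d\sigma^2b_t,\qquad\text{where } b_t=d+\log T+G_t .
\end{equation}
Note that $b_t\ge1$ and $\E b_t\le b$.

\medskip\noindent\emph{Step 1: the cumulative cost.}
On $\mathcal E_t$, inequality \eqref{eq:hell}, Lemma~\ref{lem:potential} and \eqref{eq:radius} give
\[
\rho_t(K_t,\hat K_t)^2\le(3N+80\,d\,b_t)\,\E_t[G_{t+1}-G_t]\le83Nb_t\,\E_t[G_{t+1}-G_t].
\]
By \eqref{eq:cost}, Cauchy--Schwarz and telescoping,
\begin{equation}\label{eq:one}
\E\sum_t\one_{\mathcal E_t}j_t\le2\sqrt{83N\Vmax}\,\sqrt{Tb}\,\sqrt{\E G_T}\le13\,\bar d_2\sqrt T .
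\end{equation}

\medskip\noindent\emph{Step 2: the spectrum cost.}
Work on $\mathcal E_t$, and assume $L>0$, since otherwise $s_t=0$. Let $W_t=\lambda I+\sum_{\tau<t}\Psi_\tau\Psi_\tau^\dagger$, an operator on $\mathcal H'$. The operator $\Sigma_\sB^t$ applies $W_t$ to each of the $d$ columns of its argument, so $F_t=d\log\det(W_t/\lambda)$. Put $f_t=F_{t+1}-F_t$.

Let $\delta_t=\|\hat K_t-K_t\|$, and choose a unit vector $v$ with $\delta_t=\|\Psi_t^\dagger\Delta_tv\|$. Assumption~\ref{a:excite} gives $C\|K\|_\HS^2\le\sum_n\|K\phi_{x^\tau_{0,n}}\|^2$ for every matrix $K$. Taking $K=\Psi_\tau^\dagger\Delta_t$, we get
\begin{equation}\label{eq:compare}
\|\Delta_tv\|_{W_t}^2\le\lambda\|\Delta_t\|_\HS^2+\sum_{\tau<t}\|\Psi_\tau^\dagger\Delta_t\|_\HS^2\le(1+C^{-1})\|\Delta_t\|^2_{\Sigma_\sA^t}\le d\,r_t,
\end{equation}
where $r_t=80(1+C^{-1})\sigma^2b_t$. Lemma~\ref{lem:potential}, with $\Sigma=W_t$, $Q=\Psi_t\Psi_t^\dagger$ and $g=f_t/d$, now yields
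\[
\min\{a,\delta_t^2\}\le(a+r_t)f_t\qquad\text{for all }a\ge0 .
\]
We combine this with Assumption~\ref{a:holder}, which also gives $s_t\le\Lmax$.
\begin{itemize}
\item If $\delta_t\le1$, take $a=1$ to get $s_t^2\le L^2\delta_t^{2\alpha}\le L^2(1+r_t)f_t^\alpha$.
\item If $\delta_t>1$, take $a=\Lmax/L$ to get
$s_t^2\le\Lmax\min\{\Lmax,L\delta_t^2\}\le\Lmax(\Lmax+Lr_t)\min\{1,f_t\}$.
\end{itemize}
In both cases $s_t^2\le\kappa_tf_t^\alpha$, where $\kappa_t=\Lmax^2+L^2+(L^2+\Lmax L)r_t$. We have $\E\kappa_t\le80\,\bar d_1^{\,2}/(1+\gamma_{T,\sB})$, and Jensen's inequality gives $\E\sum_tf_t^\alpha\le T^{1-\alpha}(\E F_T)^\alpha\le T^{1-\alpha}(1+\gamma_{T,\sB})$. By Cauchy--Schwarz,
\begin{equation}\label{eq:two}
\E\sum_t\one_{\mathcal E_t}s_t\le\Big(\E\sum_t\kappa_t\Big)^{1/2}\Big(\E\sum_tf_t^\alpha\Big)^{1/2}\le9\,\bar d_1T^{1-\alpha/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the remaining episodes.}
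Here we compare both systems with the zero matrix. By \eqref{eq:cost} and the triangle inequality,
\[
R_t\le\Lmax+2\sqrt{\Vmax}\,\big(\rho_t(K_t,0)+\rho_t(K_t^\star,0)\big).
\]
Use \eqref{eq:hell} with $M=0$, then Lemma~\ref{lem:potential} with $\Sigma=\lambda I$ and $Q=Q_0+\dots+Q_t\succeq Q_t$, and then \eqref{eq:lambda}. For every $\Theta$, this gives
\[
\rho_t(\sK(\Theta),0)^2\le(3N+d)\,\E_t^\Theta G_{t+1}\le4N\,\E_t^\Theta G_{t+1}.
\]
A rule that follows \alg{} before episode $t$, plays $\Theta^t$ or $\Theta^{\star t}$ in that episode, and continues arbitrarily is among those in the definition of $\gamma_{T,\sA}$. Since $G_{t+1}\le G_T$, both $\E\rho_t(K_t,0)^2$ and $\E\rho_t(K_t^\star,0)^2$ are at most $2N\gamma_{T,\sA}$. By Cauchy--Schwarz and Lemma~\ref{lem:conf},
\begin{equation}\label{eq:three}
\E\sum_t\one_{\mathcal E_t^c}R_t\le\Big(\Lmax+4\sqrt{2N\Vmax\gamma_{T,\sA}}\Big)\sum_t\sqrt{\pi_t}\le2\,\bar d_1+12\,\bar d_2 .
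\end{equation}
In view of \eqref{eq:opt}, adding \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} proves the theorem.
\end{proof}

\end{document}
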